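# The Exact Convergence Exponent of Distributed Sign Momentum with Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed sign momentum, each worker runs $\tau$ steps of a base optimizer, and the averaged displacement drives a Lion step. Existing guarantees either randomize the sign or treat the local steps as a small perturbation. We determine the worst-case rate on smooth convex losses with the real sign, weight decay, and a local learning rate that does not vanish. To a base optimizer with fixed coefficients we associate a $\tau\times\tau$ matrix and its phase margin $\psi$. After $T$ rounds, the fixed-point gap is $\tilde\Theta(T^{-2\psi/\pi})$ in the worst case if $\psi>0$, and no polynomial rate holds if $\psi=0$. For local gradient descent with learning rate $1/L$, the rate is $T^{-2/(\tau+1)}$, so each additional local step lowers the exponent. The upper bound allows arbitrary data heterogeneity. The lower bound uses identical workers and exact gradients. It holds for every global learning rate schedule when the momentum is fixed, and for every tuning of $\beta_1\le\beta_2$ when the learning rate is constant. Replacing the sign by a narrow clip restores the rate $\tilde O(1/T)$.

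## 1 Introduction

We consider $n$ workers that jointly minimize

$$f(x):=\frac1n\sum_{i=1}^n\mathbb E_{\xi\sim\mathcal D_i}f_i(x,\xi),\qquad x\in\mathbb R^d,$$

where $\mathcal D_i$ is the data distribution of worker $i$.

When communication is expensive, workers take several local steps between synchronizations. Their averaged displacement, called the pseudo-gradient, is passed to a global optimizer. SlowMo (Wang et al., 2019) uses linear momentum for this purpose. Yu et al. (2024) use the sign momentum method Lion (Chen et al., 2023) and report gains over SlowMo in GPT-2 pre-training. They also observe that their method is more sensitive to the number of local steps $\tau$, and that its advantage narrows as $\tau$ grows.

Their theory does not address this dependence. For general base optimizers, it uses a randomized sign that is linear in expectation. For the real sign, it covers local SGD with equal momentum coefficients and no weight decay, and it compares the pseudo-gradient with a multiple of $\nabla f$. They leave broader parameter settings with the real sign as an open problem.

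The obstacle is that a pseudo-gradient need not be the gradient of any function (Charles and Rush, 2022). Once the local steps move appreciably, there is no objective to which the usual descent argument applies. This leads to the question:

<p align="center"><i>How fast does the real sign step converge, and how does the rate depend on the local optimizer?</i></p>

### 1.1 Contributions

We answer this question, up to logarithmic factors, for smooth convex losses.

(a) For every base optimizer with phase margin $\psi>0$, we prove the rate $O(T^{-p})$, where $p=2\psi/\pi$. This holds for all momentum coefficients and needs no strong convexity, bounded gradients or similarity between workers. We also obtain convergence with stochastic gradients and a constant batch size (Theorem 1 and Corollary 1).

(b) We prove a matching lower bound using a single convex loss. Neither a learning rate schedule nor the choice $\beta_2>\beta_1$ improves the exponent. If $\psi=0$, no positive exponent is valid (Theorem 2).

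(c) We compute the exponent of local gradient descent for every stable local learning rate $\gamma$. At $\gamma=1/L$, accuracy $\epsilon$ takes $\tilde\Theta(\epsilon^{-(\tau+1)/2})$ rounds (Theorem 3).

(d) We show that the continuous analog of the sign attains $O(\log T/T)$ whenever $\psi>0$. It therefore does not predict the rate of the real sign (Proposition 1).

### 1.2 Related work

*Sign momentum and local steps.* Lion with weight decay optimizes over a cube (Chen et al., 2024), and such updates are Frank–Wolfe steps (Xie and Li, 2024; Sfyraki and Wang, 2025). These works assume that the input is a gradient or an unbiased estimate of one. Khaled et al. (2025) allow large local learning rates, but their global optimizers are linear. The proof of Theorem 3 of Yu et al. (2024) bounds the drift after $k$ local steps by $\eta kR$, where $R$ bounds the gradients. The local update gives $\gamma kR$ instead. With this correction, their bound contains a term $\gamma\tau LR\sqrt d$, which vanishes only as $\gamma\to0$.

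*Frank–Wolfe for variational inequalities.* Hammond (1984) conjectured convergence for strongly monotone operators on polytopes, and Gidel et al. (2017) gave a partial answer. Hough (2026) proved asymptotic convergence for monotone $C^1$ operators, with rates on strongly convex sets. Harks (2026a,b) obtained rates on a fixed polytope under coercivity conditions. He also obtained a gap bound $O((\log\log T/\log T)^{1/3})$ for general monotone Lipschitz operators. This is the best earlier bound we know that applies to our operators on the cube. Daskalakis and Pan (2014) used tie-breaking to slow down fictitious play, and our lower bound uses near-ties in a similar role.

*Techniques.* Our path inequality uses a multiplier of the type introduced by Zames and Falb (1968) and applied to optimization by Lessard et al. (2016). Sector bounds for products of linear projections appear in Delyon and Delyon (1999) and Badea and Seifert (2015). The lower bound uses the thinning of Matérn (1960) and the interpolation theorem of Taylor et al. (2017). Selecting some rounds and letting the others move along a ray also appears in Ma and Chen (2026).

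## 2 Distributed sign momentum

A base optimizer is specified by a strictly lower triangular matrix $H\in\mathbb R^{\tau\times\tau}$ and a vector $w\in\mathbb R^\tau$. Starting from $x$, worker $i$ computes

$$y_j=x-\sum_{k<j}H_{jk}\delta_k,\qquad \delta_j=\frac1L\nabla f_i(y_j,\xi_j),\qquad j=1,\dots,\tau,\tag{1}$$

and reports the displacement $\sum_jw_j\delta_j$.

> **Algorithm 1** (Yu et al., 2024). Set $m_0=0$. For $t=0,\dots,T-1$:
>
> 1. Every worker runs (1) from $x_t$. Let $g_t$ be the average displacement.
> 2. $u_t=\beta_1m_t+(1-\beta_1)g_t$.
> 3. $x_{t+1}=x_t-\eta_t(\operatorname{sign}(u_t)+\lambda x_t)$.
> 4. $m_{t+1}=\beta_2m_t+(1-\beta_2)g_t$.

The original formulation divides $g_t$ by the local learning rate and multiplies $\eta_t$ by it. For a fixed local learning rate, this is only a reparametrization.

*Algorithm instances.* Local SGD has $H_{jk}=w_j=\gamma L$ for $k<j$. Heavy ball with coefficient $\beta_0$, restarted in each round, has

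$$H_{jk}=\gamma L\frac{1-\beta_0^{j-k}}{1-\beta_0},\qquad w_j=\gamma L\frac{1-\beta_0^{\tau+1-j}}{1-\beta_0}.$$

Nesterov momentum and learning rates that vary within a round also have the form (1).

*Global step.* Let $X=[-1/\lambda,1/\lambda]^d$, whose Euclidean diameter is $\Delta=2\sqrt d/\lambda$. With $a_t=\lambda\eta_t$, step 3 reads

$$x_{t+1}=(1-a_t)x_t+a_ts_t,\qquad s_t\in\operatorname*{argmin}_{s\in X}\langle u_t,s\rangle.\tag{2}$$

*Error measure.* Let $G(x)$ be the expected pseudo-gradient at $x$, and define

$$\operatorname{Gap}(x)=\max_{s\in X}\langle G(x),x-s\rangle=\frac{\|G(x)\|_1}{\lambda}+\langle G(x),x\rangle.$$

This is the counterpart of the $\ell_1$ gradient norm under weight decay. On $X$, it vanishes exactly at the fixed points of projected model averaging, $x\mapsto\operatorname{Proj}_X(x-G(x))$. Client drift can separate these points from the minimizers of $f$.

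Suppose, however, that all sample losses share a minimizer $x_*\in X$ and that the base optimizer is SGD with $\gamma L\le1$. Each local step then decreases $\frac12\|y-x_*\|^2$ by at least $\gamma$ times its excess loss. In that case $\gamma(f(x)-f(x_*))\le\langle G(x),x-x_*\rangle\le\operatorname{Gap}(x)$.

We average the gap over rounds with weights $\alpha_t$ that sum to one:

$$\Pi_t=\prod_{r<t}(1-a_r),\qquad\alpha_t=\frac{\Pi_{t+1}^{-1/2}-\Pi_t^{-1/2}}{\Pi_T^{-1/2}-1},\qquad\overline{\operatorname{Gap}}_T=\sum_{t<T}\alpha_t\operatorname{Gap}(x_{t+1}).$$

## 3 Convergence analysis

**Assumption 1.** Each $f_i(\cdot,\xi)$ is convex and has an $L$-Lipschitz gradient that is integrable in $\xi$. The sample collections of different rounds are independent and identically distributed. Within a round, the samples of worker $i$ have marginal $\mathcal D_i$ and may be dependent.

**Assumption 2.** $\tau\ge2$, all $w_j>0$, and all $H_{j,j-1}\ne0$.

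**Assumption 3.** $\lambda>0$, $x_0\in X$, and $\beta_1,\beta_2\in[0,1)$. The numbers $a_t\in(0,1/2]$ are fixed before the run.

The matrix that governs convergence is

$$A=\operatorname{diag}(w)(I+H).$$

If $A+A^\top\succ0$, define the *phase margin* and the exponent by

$$\psi=\frac\pi2-\max_{0\ne z\in\mathbb C^\tau}|\arg z^*Az|,\qquad p=\frac{2\psi}\pi.$$

Since $A$ is not symmetric, $0<p<1$. If $A+A^\top$ is not positive definite, set $\psi=0$. All proofs are in the Appendix.

**Lemma 1.** *Let Assumptions 1 and 2 hold with $\psi>0$, and put $\kappa=2w^\top(A+A^\top)^{-1}w$. Then*

$$\|G(x)-G(x')\|^2\le\kappa\langle G(x)-G(x'),x-x'\rangle.$$

*In particular, $G$ is $\kappa$-Lipschitz.*

### 3.1 Sign operator

The vector $\bar u_t=u_t/(1-\beta_1\beta_2^t)$ is a convex combination of $g_0,\dots,g_t$ and has the same signs as $u_t$.

**Theorem 1.** *Let Assumptions 1–3 hold with $\psi>0$, and set*

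$$\epsilon_T=\sum_{t<T}\alpha_t\left(a_t+\frac{\mathbb E\|\bar u_t-G(x_t)\|}{\kappa\Delta}\right).$$

*Then*

$$\mathbb E\,\overline{\operatorname{Gap}}_T\le\frac{\operatorname{Gap}(x_0)}{\Pi_T^{-1/2}-1}+\frac{40\kappa\Delta^2}{1-p}\left(\epsilon_T^p+\epsilon_T\right).$$

**Corollary 1.** *In the setting of Theorem 1, suppose that gradients are exact and $a_t=4/(t+8)$. Then*

$$\overline{\operatorname{Gap}}_T\le C\left(\frac{\operatorname{Gap}(x_0)}{T^2}+\frac{\kappa\Delta^2}{T^p}\right),$$

*where $C$ depends only on $p,\beta_1,\beta_2$. If instead $g_t$ has bounded conditional variance, the choices $a_t=a=4\log T/T$ and $\beta_1=\beta_2=1-a^{2/3}$ give $\mathbb E\,\overline{\operatorname{Gap}}_T=O((\log T/T)^{p/3})$.*

The exponent $p$ cannot be improved for any of these base optimizers.

**Theorem 2.** *Let Assumptions 2 and 3 hold with $\beta_1\le\beta_2$. If $\psi=0$, let $p$ be any number in $(0,1)$. Consider either of the following settings:*

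*(a) the schedule $(a_t)$ is arbitrary, and $\beta_1,\beta_2$ are fixed;*

*(b) $a_t=a$ is constant, and $a,\beta_1,\beta_2$ depend arbitrarily on $T$.*

*For every $T\ge T_0$, there are a dimension $d\le2T^{30}$, a convex $L$-smooth $f$, and $x_0\in X$ with $\operatorname{Gap}(x_0)\le\Delta^2$, such that Algorithm 1 with exact gradients of $f$ on all workers satisfies*

$$\min\left\{\overline{\operatorname{Gap}}_T,\ \frac{f(x_T)-\min_Xf}{L}\right\}\ge\frac{c\,\Delta^2}{T^p\log^{13}T}.$$

*No coordinate of any $u_t$ is zero. The constants $c>0$ and $T_0$ depend only on $H,w,p$ and, in case (a), on $\beta_1,\beta_2$.*

We now specialize to local gradient steps.

**Theorem 3.** *For local SGD with $\tau\ge2$ and $0<\gamma L<2$, we have $\kappa\le2$, and $\psi$ is the unique root in $(0,\pi/2)$ of*

$$\psi+\tau\arctan\left(\frac{\gamma L}{2-\gamma L}\tan\psi\right)=\pi.\tag{3}$$

*In particular, for $\gamma=1/L$ and exact gradients, the worst-case rate given by Corollary 1 and Theorem 2 is $\tilde\Theta(\Delta^2T^{-2/(\tau+1)})$.*

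*Remark 1.* With one local step, $G$ is a gradient and the classical Frank–Wolfe exponent is $1$. At $\gamma=1/L$, two local steps give $2/3$ and twelve give $2/13$. For any fixed $\gamma$, equation (3) gives $p\sim2(2-\gamma L)/(\gamma L\tau)$ as $\tau\to\infty$.

*Remark 2.* Local momentum can remove the margin entirely. Heavy ball has $\psi=0$ for all large $\tau$ whenever $\gamma L>2(1-\beta_0)^2/(1+\beta_0)$. For $\beta_0=0.9$, this threshold is about $0.0105$.

*Remark 3.* The results extend in three directions, justified in Section A.3.5.

- In case (a), the lower bound holds for all iterates simultaneously, at the cost of a factor $O(1+\sum_ta_t)$ in the bound and in the dimension. This factor is logarithmic for the schedules in Corollary 1.
- With two workers and $\operatorname{sign}(0)=0$, the hard instance can have an unconstrained minimizer in $X$.
- Theorems 1 and 2 also hold for a global matrix sign step, as in Muon, with $X$ a spectral norm ball.

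### 3.2 Continuous analog of the sign operator

The randomized sign of Yu et al. (2024) has mean $u/B$ for $|u|\le B$. Saturating this mean gives $\operatorname{clip}(u/B)$, the coordinatewise projection onto $[-1,1]$. The next result uses the standard device of smoothing a best response; see Chen and Mazumdar (2024).

**Proposition 1.** *Let Assumptions 1–3 hold with $\psi>0$, exact gradients, $\beta_1=0$ and $a_t=a$. Replace $\operatorname{sign}(u_t)$ by $\operatorname{clip}(\lambda u_t/(\kappa a))$. Then*

$$\operatorname{Gap}(x_T)\le(1-a)^T\operatorname{Gap}(x_0)+\kappa a\Delta^2/4.$$

With $a=\log T/T$, the rate is $O(\log T/T)$ for every $\tau$. The loss of exponent in Theorem 2 is therefore due to the discontinuity of the sign.

## 4 Conclusion and Discussions

On smooth convex losses, the phase margin of the base optimizer determines the worst-case exponent of distributed sign momentum. For local gradient descent, the exponent decays like $1/\tau$.

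The analysis does not cover nonconvex losses, adaptive base optimizers such as AdamW, or zero weight decay. The lower bound uses a dimension that grows with $T$. It does not cover $\beta_1>\beta_2$, or an arbitrary schedule combined with horizon-dependent momentum. We do not claim that the stochastic rate is sharp. Whether this mechanism causes the sensitivity to $\tau$ seen in Transformer training is an empirical question.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Equation (1) gives, for every $j$,

$$x=(y_j-\delta_j)+\sum_k(I+H)_{jk}\delta_k.\tag{4}$$

Run one worker from $x$ and $x'$ with the same samples, and mark differences with a tilde. Cocoercivity of smooth convex gradients gives $\langle\tilde\delta_j,\tilde y_j-\tilde\delta_j\rangle\ge0$. By (4) and Cauchy–Schwarz,

$$\Big\langle\sum_jw_j\tilde\delta_j,\tilde x\Big\rangle\ge\sum_{j,k}A_{jk}\langle\tilde\delta_j,\tilde\delta_k\rangle\ge\frac1\kappa\Big\|\sum_jw_j\tilde\delta_j\Big\|^2.$$

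Average over samples and workers, and apply Jensen's inequality. ∎

### A.2 Proof of Theorem 1

#### A.2.1 A path inequality

Fix $\Theta>0$. A *path* is a Lipschitz map $\mathbb R\to\mathbb R^d$ that is constant on $(-\infty,0]$ and on $[\Theta,\infty)$. For paths $x,g$, define

$$W(s,k)=\int_s^{s+k}\langle g(r)-g(s),\dot x(r)\rangle\,dr,\qquad Q(x,g)=\int_0^\infty k^{p-3}\int_{\mathbb R}e^{s/2}W(s,k)\,ds\,dk.$$

Since $\int e^{s/2}|W(s,k)|\,ds=O(\min\{k^2,1\})$, the bilinear form $Q$ is well defined. If $g$ is the gradient of a convex function along $x$, then $W$ is a Bregman divergence and is nonnegative. The next lemma shows that a pseudo-gradient keeps this property on average.

**Lemma 2.** *$Q(x,G\circ x)\ge0$ for every path $x$.*

*Proof.* Write $g(r)-g(s)=\int_s^r\dot g$ and integrate over $k$ and $s$. This gives

$$Q(x,g)=\iint_{r'<r}K(r-r')\,\langle e^{r'/4}\dot g(r'),e^{r/4}\dot x(r)\rangle\,dr'dr,$$

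where

$$K(l)=\frac{e^{-l/4}}{2-p}\int_0^\infty e^{-m/2}(l+m)^{p-2}\,dm\qquad(l>0).$$

The kernel $K$ is integrable. Substituting $l=\rho t$ and $m=\rho(1-t)$ shows that its Fourier transform $\hat K(\omega)$ is a positive constant times

$$\int_0^1\left(\tfrac12-\tfrac t4+it\omega\right)^{-p}dt.$$

The base has positive real part, so $|\arg\hat K(\omega)|\le p\pi/2=\psi$.

Fix a worker and its samples, and run (1) from $x(r)$ for every $r$. This produces paths $y_j,\delta_j$. By (4),

$$Q\Big(x,\sum_jw_j\delta_j\Big)=\sum_jw_jQ(y_j-\delta_j,\delta_j)+\sum_{j,k}A_{jk}Q(\delta_k,\delta_j).$$

For the pair $(y_j-\delta_j,\delta_j)$, put $\varphi=f_i(\cdot,\xi_j)/L$ and $r=s+k$. Then $W(s,k)$ equals

$$\varphi(y_j(r))-\varphi(y_j(s))-\langle\delta_j(s),y_j(r)-y_j(s)\rangle-\tfrac12\|\delta_j(r)-\delta_j(s)\|^2.$$

This is nonnegative because $\varphi$ is convex and 1-smooth. Hence the first sum is nonnegative.

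By Plancherel's theorem, the second sum is an integral of terms $\operatorname{Re}(\hat K(\omega)\,z^*Az)$, one for each coordinate. The arguments of the two factors are at most $\psi$ and $\pi/2-\psi$ in absolute value. Each term is therefore nonnegative.

The Lipschitz constants of the paths are bounded uniformly in the samples, so we may average over samples and workers by Fubini's theorem. ∎

#### A.2.2 Virtual iterates

Fix a realization of the algorithm. Put $\theta_t=-\log\Pi_t$ and $\Theta=\theta_T$. Let $x(\cdot)$ be the path with $x(0)=x_0$ and $\dot x=s_t-x$ on $[\theta_t,\theta_{t+1})$. By (2), $x(\theta_t)=x_t$. Set $g=G\circ x$.

For $r\in[\theta_t,\theta_{t+1})$, define the nonnegative quantities

$$\Gamma(r)=\operatorname{Gap}(x(r)),\qquad e(r)=\max_{s\in X}\langle g(r),s_t-s\rangle,$$

and set both to zero outside $[0,\Theta)$. Then $\langle g,\dot x\rangle=e-\Gamma$. Since $s_t$ minimizes $\langle\bar u_t,\cdot\rangle$ on $X$,

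$$e(r)\le\Delta\|g(r)-\bar u_t\|\le\kappa\Delta^2a_t+\Delta\|\bar u_t-G(x_t)\|.\tag{5}$$

Moreover, $x_{t+1}-x(r)=b(s_t-x(r))$ for some $b\in[0,a_t]$. Hence

$$\operatorname{Gap}(x_{t+1})\le\Gamma(r)+e(r)+\kappa\Delta^2a_t.\tag{6}$$

Let $Z=\int_0^\Theta e^{r/2}dr=2(\Pi_T^{-1/2}-1)$. Write $\bar\Gamma,\bar e$ for averages under the density $e^{r/2}/Z$. This density gives mass $\alpha_t$ to $[\theta_t,\theta_{t+1})$.

From now on, measure $W$, $\Gamma$, $e$ and the gap in units of $\kappa\Delta^2$. Let $\epsilon$ denote $\epsilon_T$ without the expectation. Then (5) gives $\bar e\le\epsilon$.

#### A.2.3 Bounding $W$

Let $F(k)=Z^{-1}\int e^{s/2}W(s,k)\,ds$. Since $|W(s,k)|\le\int_s^{s+k}\mathbf 1_{[0,\Theta]}(r)(r-s)\,dr$, we have

$$|F(k)|\le k^2.\tag{7}$$

For a second bound, write

$$W(s,k)=\int_s^{s+k}(e-\Gamma)+\langle g(s),x(s)-x(s+k)\rangle.$$

For $s\in[0,\Theta)$, the point $x(s+k)$ is a convex combination of $x(s)$ and a point of $X$, with weight at most $1-e^{-k}$ on the latter. So the last term is at most $(1-e^{-k})\Gamma(s)$. For $s<0$ it is at most $(1-e^{-s-k})_+\Gamma(0)$, and for $s\ge\Theta$ it is zero.

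Put $\chi(k)=(1-e^{-k/2})^2$ and $Y=\bar\Gamma-2\Gamma(0)/Z$. Integrating over $s$ gives

$$F(k)\le2(1-e^{-k/2})(\bar e-\bar\Gamma)+(1-e^{-k})\bar\Gamma+\frac{2\chi(k)\Gamma(0)}Z\le\epsilon k-Y\chi(k).\tag{8}$$

#### A.2.4 Convergence rate

At $k=2$, inequalities (7) and (8) give $Y\le16\max\{1,\epsilon\}$.

Suppose that $\epsilon\le1$ and $Y>0$. Since $\chi(k)\le k^2/4$,

$$F(k)+Y\chi(k)\le\min\{5k^2,\epsilon k\}.$$

Lemma 2 says that $\int_0^\infty k^{p-3}F(k)\,dk\ge0$. Also $\chi(k)\ge k^2/7$ on $[0,1]$. Splitting the integral at $k=\epsilon$, we get

$$\frac Y{7p}\le\int_0^\infty k^{p-3}\min\{5k^2,\epsilon k\}\,dk\le\frac{5\epsilon^p}p+\frac{\epsilon^p}{1-p}.$$

In all cases, therefore, $Y\le35(\epsilon^p+\epsilon)/(1-p)$. By (6), $\overline{\operatorname{Gap}}_T\le Y+2\Gamma(0)/Z+2\epsilon$. Taking expectations and using the concavity of $\epsilon^p$ proves the theorem. ∎

*Proof of Corollary 1.* The weight of $g_{t-j}$ in $\bar u_t$ decays geometrically in $j$. Also $\|G(x_{t-j})-G(x_t)\|\le\kappa\Delta ja_{t-j}$ for both schedules.

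For $a_t=4/(t+8)$, we have $a_{t-j}\le(1+j)a_t$, so $\|\bar u_t-G(x_t)\|\le C\kappa\Delta a_t$. Moreover, $\Pi_t^{-1/2}\asymp(t+8)^2$ and $\alpha_t=O((t+8)/T^2)$. Thus $\epsilon_T=O(1/T)$.

In the stochastic case, let $\sigma^2$ bound the variance and write $\beta=\beta_1=\beta_2$. The drift contributes at most $\kappa\Delta a/(1-\beta)$ to $\mathbb E\|\bar u_t-G(x_t)\|$. The largest weight in $\bar u_t$ is at most $1-\beta+1/(t+1)$, so the martingale noise contributes at most $\sigma\sqrt{1-\beta+1/(t+1)}$. Since $\alpha_t$ increases, $\epsilon_T=O(a^{1/3}+T^{-1/2})$. Finally, $\Pi_T^{-1/2}\ge T^2$. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Preliminaries

By translation and scaling, take $L=1$ and $X=[0,1]^d$, so that $\Delta^2=d$. In (2), a coordinate of $s_t$ is then $1$ where $u_t<0$ and $0$ where $u_t>0$.

Put $\ell=\log T$ and take $T$ large. The constants $c,C,\Lambda$ have the dependence stated in the theorem. A quantity is *negligible* if it is $O(T^{-100})$.

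Throughout this section $\psi$ denotes $p\pi/2$. There is a vector $z\in\mathbb C^\tau$ with

$$z^*Az=1+i\cot\psi.\tag{9}$$

For a positive phase margin, this follows from the definition. For a zero margin, the values $z^*Az$ form a convex cone by the Toeplitz–Hausdorff theorem. The cone is closed under conjugation and contains both $1$ and a nonreal number. If (9) had no solution, the cone would lie in the sector $|\arg|\le\pi/2-\psi$. Both matrices $e^{\pm i\psi}A+e^{\mp i\psi}A^\top$ would then be positive semidefinite. A null vector of their sum would be a null vector of both, and hence of the invertible matrix $A$. So $A+A^\top\succ0$, a contradiction.

The construction has three steps. We build one random coordinate whose pseudo-gradient responds to its past moves with a kernel decaying roughly like $k^{-p}$. Copies of this coordinate give a trajectory driven by a linear map. We then realize that map by local steps on one convex function.

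#### A.3.2 One random coordinate

A power series in $\zeta$ acts on sequences with $\zeta$ as the one-step delay.

**Lemma 3.** *Let $1\le N\le T$ and $q=e^{-\ell^2/N}$. Let $P(\zeta)=1-\mu+\mu/(1-\beta\zeta)$, where $\mu\in[0,1]$ and $0\le\beta\le q^{-1/2}$. There are random $v_0,\dots,v_{N-1}\in[0,1]$ and $h_1,\dots,h_N\in[-T^5,T^5]$ with the following properties. Set $h_k=0$ for $k\le0$ and $z_k=h_{k+1}-h_k$. For $y\in\mathbb C^N$, put*

$$\mathcal B(y)=\mathbb E\Big[\sum_ky_kz_k\ \overline{\sum_ky_kv_k}\Big],\qquad\mathcal C(y)=\mathbb E\Big|\sum_ky_kz_k\Big|^2.$$

*(i) $Ph\ge0$, and $v_k>0$ implies $(Ph)_j=0$ for $k-\ell^2\le j\le k$.*

*(ii) For a constant $\Lambda\ge2$, the inequalities*

$$|\operatorname{Im}\mathcal B|\le(1-1/\ell)\cot\psi\operatorname{Re}\mathcal B,\qquad\mathcal C\le\Lambda\operatorname{Re}\mathcal B\tag{10}$$

*hold with additive slack at least $c\|y\|^2/T$.*

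*(iii) If $y$ is the indicator of $\{0,\dots,m-1\}$ and $N(1-\ell^{-2})\le m\le N$, then $\mathcal B(y)\ge c\ell^{-8}N^{2-p}$.*

*Proof.* The coordinate undergoes well-separated events. Each event is a move followed by a nonnegative pulse in $Ph$.

**Event shapes.** Let $p'=p+1/\ell$ and $b=q\beta\le\sqrt q$. Independently draw $r\sim\operatorname{Beta}(2-p',1+p')$, $D\sim\operatorname{Beta}(1,3)$, and a fair coin. Define a number $\rho$ and a series $U$ as follows.

| Case | $\rho$ | $U(\zeta)$ |
|---|---|---|
| heads | $qr$ | $2(1-\mu)(1-\rho\zeta)^{-2}$ |
| tails, $qr\ge b$ | $qr$ | $2\mu(1-b\zeta)^{-1}(1-\rho\zeta)^{-2}$ |
| tails, $qr<b$ | $bD+qr(1-D)$ | $2\mu(1-\rho\zeta)^{-3}$ |

Then $\rho\le\sqrt q$, and the coefficients of $U$ satisfy $0\le U_l\le2(l+1)^2\rho^l$.

The moments of the beta distribution give $\mathbb E(1-qr\zeta)^{-3}=(1-q\zeta)^{p'-2}$. Direct integration gives $\mathbb E_D(DA_1+(1-D)A_2)^{-4}=A_1^{-1}A_2^{-3}$ for numbers $A_1,A_2$ with positive real parts. Therefore

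$$\mathbb E\frac{U(\zeta)}{1-\rho\zeta}=P(q\zeta)(1-q\zeta)^{p'-2}.\tag{11}$$

Let $|\zeta|=1$. Since $|\rho-q|\le1-\rho$, we have

$$|1-\rho\zeta|\ge\max\{1-\rho,|1-q\zeta|/2\}\ge(1-D)\max\{1-r,|1-q\zeta|/2\}.$$

Also $|P(q\zeta)|\ge\max\{1-\mu,\mu/|1-b\zeta|\}$. In the third case, $|1-b\zeta|\le2|1-\rho\zeta|$. Setting $\hat Z=(1-q\zeta)U(\zeta)/P(q\zeta)$, we obtain

$$|\hat Z|\le\frac8{|1-\rho\zeta|},\qquad\mathbb E|1-\rho\zeta|^{-2}\le C|1-q\zeta|^{p'-1}.\tag{12}$$

The second bound uses $\mathbb E(1-D)^{-2}=3$ and the bound $C(1-r)^{p'}$ on the density of $r$. Similarly, $M_0:=\mathbb E(1-\rho)^{-1}\in[1,3/p]$.

**Event times.** Draw one shape $(\rho,U)$ from the preceding law reweighted by $1/(M_0(1-\rho))$. Set

$$\nu=\ell^{-4}(1-\rho),\qquad R=\lceil4\ell^2/(1-\rho)\rceil.$$

Mark each integer independently with probability $\nu_0$. Let $e_k=1$ if $k$ is marked and no other integer within distance $R$ is marked, and let $e_k=0$ otherwise. As $\nu R\le5\ell^{-2}$, some $\nu_0\in[\nu,2\nu]$ makes the mean of $e_k$ equal to $\nu$.

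Given the shape, $(e_k)$ is stationary. Its covariances at nonzero lags are at most $4\nu^2$ in absolute value, and they vanish beyond lag $2R$. Its spectral density is therefore $\nu(1+O(\ell^{-2}))$.

**The stationary construction.** Define

$$V_k=\sum_{l\ge0}\rho^le_{k+l},\qquad Y_{k+1}=\sum_{l\ge0}U_le_{k-l},\qquad\tilde Y=P(q\zeta)^{-1}Y.$$

The $l$-th coefficient of $1/P(q\zeta)$ is at most $b^l$ in absolute value, and $1/(1-\sqrt q)\le T$. Hence $Y\le4T^3$ and $|\tilde Y|\le4T^4$.

For now, put $v_k=q^{N-1-k}V_k$ and $h_k=q^{N-k}\tilde Y_k$ for all integers $k$. Then

$$(Ph)_k=q^{N-k}Y_k,\qquad z_k=q^{N-1-k}(\hat Ze)_k.$$

Let $\zeta=e^{-i\omega}$ and $\hat y(\omega)=\sum_kq^{N-1-k}y_ke^{ik\omega}$. By (11) and (12), the conditional covariances contribute

$$\frac{\ell^{-4}}{2\pi M_0}\int_{-\pi}^\pi|\hat y|^2(1-q\zeta)^{p'-1}\big(1+O(\ell^{-2})\big)\,d\omega\tag{13}$$

to $\mathcal B(y)$. They contribute at most $C\ell^{-4}\int|\hat y|^2|1-q\zeta|^{p'-1}d\omega$ to $\mathcal C(y)$.

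The argument of the integrand in (13) is at most

$$(1-p')\pi/2+O(\ell^{-2})\le\pi/2-\psi-1/\ell$$

in absolute value. Since $\cot(\psi+1/\ell)\le(1-1/\ell)\cot\psi$, these contributions satisfy (10).

The conditional means contribute $|\hat y(0)|^2\,\mathbb E[\nu^2\hat Z(1)/(1-\rho)]\ge0$ to $\mathcal B$. By (12), they contribute at most eight times this amount to $\mathcal C$. So (10) holds.

For $y$ as in (iii), we have $|\hat y|\ge c/|1-q\zeta|$. Restricting the real part of (13) to $|\omega|\le1-q$ gives

$$\mathcal B(y)\ge c\ell^{-4}(1-q)^{p'-2}\ge c\ell^{-8}N^{2-p}.$$

**Truncation.** Cut the sums defining $V$ and $Y$ at $l\le\ell^2/(1-\rho)$. Set $Y_k=0$ for $k\le0$, and recompute $v$ and $h$. For indices between $0$ and $N$, this changes each variable by at most $e^{-\ell^2/2}\operatorname{poly}(T)$, which is negligible.

The sum defining $V_k$ now contains at most one event, so $v_k\le1$. Suppose that $v_k>0$ and $Y_j>0$ with $k-\ell^2\le j\le k$. Then two distinct events lie within distance $2\ell^2/(1-\rho)+\ell^2+1\le R$, which is impossible. This proves (i).

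**Slack.** With probability $1/2$, use the construction above. Otherwise, choose $j\in\{0,\dots,N-1\}$ uniformly and put $v_k=\mathbf 1_{k=j}$ and $h_k=\mathbf 1_{k>j}$. This alternative satisfies (i) and has $\mathcal B=\mathcal C=\|y\|^2/N$. It supplies the slack in (ii) and absorbs the truncation errors. ∎

#### A.3.3 A slow trajectory

Fix a target round $t^*\le T$ with $\Pi_{t^*}\le1/2$. In case (b), take $t^*=T$. On complex vectors, $\langle\cdot,\cdot\rangle$ is conjugate-linear in its second argument.

**Lemma 4.** *Let $d_0=T^{30}+T+1$. There are points $x_0,\dots,x_T\in[0,1]^{d_0}$ and a linear map $J$ from their span $E$ to $\mathbb R^{d_0}$ such that:*

*(i) the points follow Algorithm 1 with $g_t=Jx_t$, no coordinate of $u_t$ vanishes, and $\|Jx_0\|_1\le2$;*

*(ii) inequalities (10) hold on the complexification of $E$, with $\mathcal B(x)=\langle Jx,x\rangle$ and $\mathcal C(x)=\|Jx\|^2$;*

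*(iii) $\langle Jx_t,x_t\rangle\ge c\,d_0T^{-p}\ell^{-10}(\Pi_t/\Pi_{t^*})^2$. This holds for $t^*\le t\le T$ in case (a). It holds for $T-N/\ell^2\le t\le T$ in case (b), where $N=\min\{T,\lceil1/a\rceil\}$.*

*Proof.* **Active rounds.** The weight of $s_t$ in $x_{t^*}$ is $\phi_t=a_t\Pi_{t^*}/\Pi_{t+1}$. We select rounds $t_0<\dots<t_{N-1}<t^*$ and a number $\phi$ with

$$\phi_{t_k}\ge\phi,\qquad N\phi\ge c/\ell.\tag{14}$$

In case (a), let $t^\circ$ be the last round with $\Pi_{t^*}/\Pi_{t^\circ}\le1/2$. On $[t^\circ,t^*)$, we have $\phi_t\ge a_t/2$ and $\sum\phi_t\ge1/2$. If some $a_t>1-\beta_2$ in this interval, select that round alone. Otherwise, sort the $\phi_t$. For some $N$, the $N$-th largest is at least $1/(2N(1+\ell))$, and we select the $N$ largest. Apply Lemma 3 with $P=1$.

In case (b), select the last $N=\min\{T,\lceil1/a\rceil\}$ rounds and take $\phi=a/4$. Since $\Pi_T\le1/2$ forces $aT\ge1/2$, condition (14) holds. Apply Lemma 3 with

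$$\beta=\frac{\beta_2}{1-a},\qquad\mu=\frac{\beta_1(1-\beta_2)}{\beta_2(1-\beta_1)},$$

where $\mu=0$ if $\beta_1=0$. These values are admissible because $\beta_1\le\beta_2$ and $1-a\ge e^{-4/N}$.

**One coordinate.** Start at $x_0=0$ and put $s_t=0$ in inactive rounds. Given $(v,h)$, let $s_{t_k}$ be Bernoulli with mean $v_k\phi/\phi_{t_k}$. Then $\tilde v_k=\phi_{t_k}s_{t_k}/\phi$ has conditional mean $v_k$ and is at most $CT\ell$.

Let $k(t)$ be the number of active rounds before $t$, and let $\sigma_t=\phi\Pi_t/\Pi_{t^*}$. Recursion (2) gives the first formula below, and we define $g_t$ by the second:

$$x_t=\sigma_t\sum_{k<k(t)}\tilde v_k,\qquad g_t=\sigma_th_{k(t)}=\sigma_t\sum_{k<k(t)}z_k.\tag{15}$$

We need the following sign condition:

$$u_t\ge0\text{ for all }t,\qquad u_{t_k}=0\text{ whenever }v_k>0.\tag{16}$$

In case (b), $u_t=(1-\beta_1)\sigma_t(Ph)_{k(t)}$, so (16) follows from Lemma 3(i). The same is true in case (a) if $\beta_1=0$.

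**Cancelling old momentum.** Consider case (a) with $\beta_1>0$. Up to and including round $t_0$, we have $u_t=0$. We process $k=1,\dots,N$ in order, maintaining $u_t\ge0$. This also maintains $m_t\ge0$, because

$$(1-\beta_1)m_{t+1}=(\beta_2-\beta_1)m_t+(1-\beta_2)u_t.$$

If $k=N$ or $v_k=0$, then $h_k\ge0$ and no change is needed.

If $v_k>0$, then $h_k=0$. Replace it by the unique value $-c_k\le0$ that makes $u_{t_k}=0$. For $t_{k-1}<t<t_k$, we have $g_t\le0$ and $1-a_t\ge\beta_2$. Hence $g_{t+1}\le\beta_2g_t$ and $m_{t+1}\le\beta_2m_t$, which give $u_{t+1}\le\beta_2u_t$. Backward induction from $t_k$ shows that $u_t\ge0$ on this stretch.

By Lemma 3(i), no positive pseudo-gradient occurs in the $\lfloor\ell^2\rfloor$ rounds before $t_k$. Also $\phi\le\sigma_t\le2\phi$ for $t_0<t\le t^*$. Thus

$$c_k\le\frac{2T^5\beta_2^{\lfloor\ell^2\rfloor}}{1-\beta_1},$$

which is negligible. The correction depends only on $(v,h)$, so $\mathbb E[z_k\tilde v_j]=\mathbb E[z_kv_j]$ remains valid.

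**Many coordinates.** Take $T^{30}$ independent copies. The products $z_k\tilde v_j$ and $z_kz_j$ are $O(T^{10})$. By Chebyshev's inequality and a union bound, some outcome has all their empirical means within $T^{-3}$ of their expectations. Fix such an outcome.

The empirical forms differ from those of Lemma 3 by $O(T^{-2})\|y\|^2$. They therefore satisfy (10) and Lemma 3(iii).

Append $T+1$ coordinates with unit vectors $\mathbf e_0,\dots,\mathbf e_T$. On these coordinates, put $x_0=\mathbf e_0$, $s_t=\mathbf e_{t+1}$ and $g_t=x_t$. Here too $u_t\ge0$, with equality wherever $s_t=1$.

The restrictions of $x_0,\dots,x_T$ to the new coordinates are linearly independent, so $Jx_t=g_t$ defines a linear map. By (15), the old coordinates satisfy (10) on every complex combination of the $x_t$. The new coordinates make both inequalities strict for every nonzero combination.

For the rounds listed in (iii),

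$$\langle g_t,x_t\rangle\ge cT^{30}\sigma_t^2\ell^{-8}N^{2-p}.$$

Together with (14) and $N\le T$, this proves (iii).

**Removing ties.** The map $(g_t)\mapsto(u_t)$ is triangular with diagonal $1-\beta_1>0$. We can therefore perturb the $g_t$ so that $u_t$ becomes $u_t+\iota(\mathbf 1-2s_t)$ for $t<T$. For $\iota>0$, this vector is negative where $s_t=1$ and positive elsewhere, so the algorithm selects $s_t$.

Redefine $J$ using the perturbed values. For small enough $\iota$, the strict inequalities (10) persist by compactness of the unit sphere. Part (iii) loses at most a factor of two, and $\|Jx_0\|_1\le2$. ∎

#### A.3.4 Realizing the trajectory by local steps

**Lemma 5.** *Pad the points of Lemma 4 with $\tau(T+1)+1$ zero coordinates. For some $\varepsilon=c/\ell$, there is a convex 1-smooth $f$ such that $G(x_t)$ equals $\varepsilon Jx_t$ on the original coordinates and is positive on the new ones. Moreover,*

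$$f(x_t)-f(0)\ge c\ell^{-2}\langle Jx_t,x_t\rangle.$$

*Proof.* **Gram matrices.** In an orthonormal basis of $E$, write $\langle Jx,x'\rangle=x^\top(S+K)x'$, with $S$ symmetric and $K$ skew. Put $\|x\|_S^2=x^\top Sx$. By (10), the Hermitian matrix

$$M=(1-1/\ell)S-i\tan\psi\,K$$

satisfies $0\preceq M\preceq2S$. Also $\|Jx\|\le\sqrt\Lambda\|x\|_S$, which implies $\|x\|_S\le\sqrt\Lambda\|x\|$.

With $z$ from (9), define the real blocks

$$\mathcal G_{jk}=\operatorname{Re}(\bar z_jz_kM)+\frac{\mathbf 1_{j=k}}{\ell\|w\|_1}S.$$

The first summands form the real part of a positive semidefinite block matrix. Using (9), we get

$$\mathcal G\succeq\frac{I\otimes S}{\ell\|w\|_1},\qquad\sum_{j,k}A_{jk}\mathcal G_{jk}=S+K.\tag{17}$$

For $j<\tau$, define $F_j:E\to E$ by

$$\langle F_jx,x'\rangle=\varepsilon\sum_k(I+H)_{jk}\,x^\top\mathcal G_{jk}x'\qquad(x,x'\in E).\tag{18}$$

Define $F_\tau:E\to\mathbb R^{d_0}$ by $\sum_jw_jF_j=\varepsilon J$. By (17), equation (18) holds for $j=\tau$ as well.

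The preceding bounds give $\|F_jx\|\le C\varepsilon\|x\|_S$ for every $j$. For $\varepsilon=c/\ell$ with $c$ small, the block matrix $(\varepsilon\mathcal G_{jk}-F_j^\top F_k)$ is therefore positive semidefinite. Factor it as $(R_j^\top R_k)$, with $R_j:E\to\mathbb R^{\tau(T+1)}$.

Put $\delta_j=F_j\oplus R_j$ and $y_jx=x-\sum_{k<j}H_{jk}\delta_kx$. Then $\delta_j^\top\delta_k=\varepsilon\mathcal G_{jk}$, and (18) becomes

$$\langle\delta_jx,y_jx'\rangle=\langle\delta_jx,\delta_jx'\rangle.\tag{19}$$

**Interpolation.** We use the following theorem of Taylor et al. (2017). A finite family of points $Y_a$, gradients $D_a$ and values $f_a$ is realized by a convex 1-smooth function if and only if

$$f_a\ge f_b+\langle D_b,Y_a-Y_b\rangle+\tfrac12\|D_a-D_b\|^2\qquad\text{for all }a,b.\tag{20}$$

Consider the triples $(y_jx,\ \delta_jx,\ \frac12\|\delta_jx\|^2)$ for $x\in\{0,x_0,\dots,x_T\}$ and $j\le\tau$. By (19), two triples with the same $j$ satisfy (20) with equality. We make two modifications, both of which preserve this.

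First, let $\mathbf b$ equal $M_1$ on the $\tau(T+1)$ new coordinates and zero elsewhere. Translate the points with index $j$ by $-\sum_kH_{jk}\mathbf b$. Then add the linear function $\langle\mathbf b,\cdot\rangle$ to the data, so that each gradient increases by $\mathbf b$. The data still follow recursion (1). For large $M_1$, the displacement is positive on all these coordinates.

Second, append one coordinate that separates the local steps. Run (1) from $0$ on the function $\frac\alpha2(s+M_2)^2$. Its query points are $M_2(q_j(\alpha)-1)$, where

$$q_j=1-\alpha\sum_{k<j}H_{jk}q_k.$$

By Assumption 2, $q_j$ has degree exactly $j-1$, and $q_j(0)=1$. Choose a small $\alpha\in(0,1)$ for which the $q_j(\alpha)$ are distinct and positive. The displacement in this coordinate is then positive.

Append the corresponding points and gradients to the data, and add the corresponding values. For $j\ne k$, this increases the slack in (20) by

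$$\tfrac12\alpha(1-\alpha)M_2^2\,(q_j(\alpha)-q_k(\alpha))^2.$$

There are finitely many pairs, so all the inequalities hold for large $M_2$.

Let $f$ be an interpolant. Its local iterates from $x_t$ are the prescribed points, so $G(x_t)$ is as claimed. Since $y_1x=x$, equation (17) gives

$$f(x_t)-f(0)=\tfrac12\|\delta_1x_t\|^2\ge\frac{\varepsilon\langle Jx_t,x_t\rangle}{2\ell\|w\|_1}.\qquad∎$$

#### A.3.5 Completing the proof

On the function of Lemma 5, the new coordinates stay at zero and the others follow Lemma 4. Moreover, $\operatorname{Gap}(x_0)\le2\varepsilon$ and

$$\operatorname{Gap}(x_t)\ge\langle G(x_t),x_t\rangle=\varepsilon\langle Jx_t,x_t\rangle.$$

For the rounds in Lemma 4(iii), we conclude that

$$\min\{\operatorname{Gap}(x_t),\ \ell(f(x_t)-\min_Xf)\}\ge c\,d\,T^{-p}\ell^{-11}(\Pi_t/\Pi_{t^*})^2.\tag{21}$$

If $\Pi_{t^*}>1/2$, use instead $f=\frac\alpha2\|x\|^2$ in dimension $T^{30}$, with $x_0=\mathbf 1$ and a small constant $\alpha$. Then $G$ is a small positive multiple of the identity and $x_t=\Pi_t\mathbf 1$. So (21) holds for all $t$.

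In case (a), choose $t^*$ as the last round with $\Pi_T/\Pi_{t^*}\le1/2$, or $t^*=0$ if there is none. Then $\Pi_t/\Pi_{t^*}\ge1/4$ for $t^*\le t\le T$. These iterates have total weight at least $1-2^{-1/2}$ in $\overline{\operatorname{Gap}}_T$.

In case (b) with $\Pi_T\le1/2$, inequality (21) covers at least $N/\ell^2$ iterates, including $x_T$. Each has weight at least $a/4$, so their total weight is at least $1/(8\ell^2)$. This proves Theorem 2. ∎

*Proof of Remark 3.* Split $\{0,\dots,T\}$ greedily into at most $1+2\sum_ta_t$ intervals, on each of which $\Pi_t$ falls by at most one half. Take the direct sum of the instances whose targets are the left endpoints. Gaps and excess losses are nonnegative and additive, so (21) gives the first claim.

For the second claim, translate the new coordinates of Lemma 5 so that they start at the center of the cube. Give a second worker the loss obtained by reflecting these coordinates. The two displacements cancel there, so these coordinates do not move. The average gradient vanishes at the point previously denoted $0$.

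For the third claim, the proof of Theorem 1 uses only (2), convexity of $X$ and its diameter. For the lower bound, let the loss depend only on the diagonal of a $d\times d$ matrix. All iterates remain diagonal, and the matrix sign agrees with the entrywise sign. ∎

### A.4 Proof of Theorem 3

Put $c=\gamma L$. Then

$$\tfrac12(A+A^\top)=c(1-c/2)I+\tfrac12ww^\top\succ0,$$

which also gives $\kappa\le2$.

The phase margin is the smallest $\theta>0$ for which $c^{-2}(e^{i\theta}A+e^{-i\theta}A^\top)$ is singular. This matrix has $b=2\cos\theta/c$ on the diagonal, $e^{i\theta}$ below it, and $e^{-i\theta}$ above it.

Subtracting a number $s$ from every entry makes the determinant an affine function of $s$. At $s=e^{\pm i\theta}$ the matrix is triangular. Interpolating between these two values shows that the determinant at $s=0$ is

$$\frac{\operatorname{Im}\left[e^{i\theta}(b-e^{-i\theta})^\tau\right]}{\sin\theta}.$$

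The argument of the bracket is $\theta+\tau\arctan(\frac c{2-c}\tan\theta)$. It increases from $0$ to $(\tau+1)\pi/2$ on $(0,\pi/2)$, so the first zero is given by (3). For $c=1$, this equation reads $(\tau+1)\psi=\pi$. ∎

*Proof of Remark 2.* Take a finitely supported sequence $z=(1-\zeta)y$. As $\tau\to\infty$, the weights $w_j$ on its support tend to a common positive limit. Hence $\operatorname{Re}z^*Az$ tends to a positive multiple of

$$\int_{-\pi}^{\pi}\operatorname{Re}\left[1+\frac{\gamma L\zeta}{(1-\zeta)(1-\beta_0\zeta)}\right]|1-\zeta|^2|y(\zeta)|^2\,d\omega,\qquad\zeta=e^{-i\omega}.$$

As $\omega\to0$, the real part tends to $1-\gamma L(1+\beta_0)/(2(1-\beta_0)^2)<0$. It is therefore negative on an interval. By density of trigonometric polynomials, some $y$ makes the integral negative. ∎

### A.5 Proof of Proposition 1

Let $b=\kappa a$, and define

$$h(g)=\max_{s\in X}\left\{-\langle g,s\rangle-\tfrac b2\|s\|^2\right\},\qquad V(x)=\langle G(x),x\rangle+h(G(x))+\tfrac b2\|x\|^2.$$

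On $X$, we have $|V-\operatorname{Gap}|\le b\Delta^2/8$. The function $h$ is $1/b$-smooth. The clipped update is $x^+=(1-a)x+as$, where $s=-\nabla h(G(x))$.

Put $D=G(x^+)-G(x)$. Smoothness of $h$ and convexity of the squared norm give

$$V(x^+)\le(1-a)V(x)+\langle D,x^+-s\rangle+\frac{\|D\|^2}{2b}.$$

Since $x^+-s=-\frac{1-a}a(x^+-x)$, Lemma 1 bounds the inner product by $-(1-a)\|D\|^2/b$. As $a\le1/2$, we get $V(x^+)\le(1-a)V(x)$. Iterating this inequality proves the claim. ∎
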